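# Finer Rating Systems Can Slow Down or Stop Learning From Reviews

Claude

*Autonomous unpublished manuscript*

We ask whether adding options to a rating scale helps Bayesian customers who see only the number of reviews of each kind. Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022) state that, under strict separation, it always raises the speed of learning, defined as the almost sure exponential rate at which beliefs converge. We show that this is false. Fix any strict refinement of the like/dislike scale, with thresholds measured in standard deviations of the experience shock. With normal tastes, small shocks, and a sufficiently high price, it is strictly slower in at least one state. A four-point scale can be slower in both states by any factor. If every buyer is counted and review probabilities are bounded away from zero, refining a strictly separated like/dislike system of speed $s$ leaves a speed of order at least $s^2$, and this order is attained. Without separation, when only reviews above a floor are reported, complete learning can hold and fail in any prescribed pattern along a finite chain of refinements.

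KEYWORDS: Bayesian learning, large deviations, online reviews, rating scales, selection effect, speed of learning.

## 1. INTRODUCTION

EVERY PLATFORM THAT COLLECTS REVIEWS has to choose a scale. Some ask for a thumbs up or down, and others offer five or ten grades. If the population of reviewers were fixed, the finer scale would be at least as informative, since readers could merge its categories themselves. But ratings determine who buys, and buyers write the next reviews. A change of scale therefore changes the data as well as their presentation.

Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022), henceforth AMMO, provide a Bayesian model of this selection effect. One of their main conclusions, Proposition 3, is that refinement always speeds up learning. They state it both for platforms that display the full history and for platforms that display review counts satisfying a strict separation condition. The full-history statement is correct. We show that the statement for counts is not, and we determine how large the failure can be.

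We obtain three main results. First, the ranking is reversed in markets with normally distributed tastes. Fix any strict refinement of like/dislike, with thresholds measured in standard deviations of the experience shock. If that shock is small and the price is then taken high enough, the refinement is strictly slower in at least one state. It is slower in both states if it is symmetric, and the ratio of speeds is unbounded over four-point scales (Theorem 1).

Second, we find the order of the worst possible loss. Suppose that every buyer is counted and review probabilities are bounded away from zero. If a strictly separated like/dislike system has speed $s$, every refinement has speed at least a constant times $s^2$. We construct markets in which a four-point refinement has speed of exactly this order in both states (Theorem 2).

Third, without separation, refinement can stop learning. Take systems that report only reviews above a floor. Any pattern of success and failure along a finite chain of refinements occurs in some market (Theorem 3). The successful systems learn exponentially fast, while under the others beliefs stay close to the prior, on average, forever.

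The first two results use AMMO's measure of speed, which follows beliefs along typical histories. One can instead measure how fast the probability of error decays. For that measure we show that refinement does help, provided every buyer is counted and a likelihood ratio condition holds (Proposition 1). In the normal markets above, the two measures give opposite rankings. The failure in Theorem 3 occurs under either measure.

AMMO derive their comparison from a formula for the speed, their Theorem 4, which is also incorrect. A customer who sees the ratings of a bad product must ask how likely a good product would be to have them. The formula answers as though a good product were believed to be good throughout. However, beliefs depend on the ratings alone, so a good product with bad ratings is believed to be bad and attracts different buyers. The scale determines where this change of belief occurs, and this is how a finer scale can do harm.

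Our work belongs to the literature on learning from reviews, which includes Besbes and Scarsini (2018) and Ifrach, Maglaras, Scarsini, and Zseleva (2019). Garg and Johari (2019, 2021) and Shan, Sun, and Wang (2026) optimize rating scales in models without this Bayesian feedback. Koh and Li (2026) take AMMO's refinement result as the single-product benchmark and show that fast learning can be inefficient with several products. We know of no earlier counterexample to that result.

That information can crowd out later information is familiar from Vives (1993), Amador and Weill (2012), and Harel, Mossel, Strack, and Tamuz (2014). There, agents put less weight on their private signals. Here, each reviewer reports her own experience by a fixed rule. Callander and Hörner (2009) study inference from unordered counts of actions. Theorem 3 resembles the confounded learning of Smith and Sørensen (2000), except that the ordered history does reveal the state. Scala, Carpentiero, Matta, and Sayed (2026) show that belief convergence and error probability can rank learning rules differently, using distorted beliefs. Our beliefs are exact posteriors. Ranking experiments by their error exponents goes back to Chernoff (1952); see also Moscarini and Smith (2002).

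Technically, the counts form an urn process related to those of Hill, Lane, and Sudderth (1980), whose limiting drift is discontinuous as in Dupuis and Ellis (1992). Our changes of measure are standard. The additional difficulty is that the location of the discontinuity is itself determined by the probabilities being estimated.

Section 2 describes the model, and Section 3 develops bounds on the speed. Sections 4 and 5 study refinement with and without separation. Section 6 concludes. All proofs are in Appendix A.

## 2. ENVIRONMENT

### 2.1. *Customers and Rating Systems*

We use AMMO's model. Quality $Q\in\{0,1\}$ has a uniform prior. Customers arrive in sequence, and a purchase at price $p$ yields utility
$$u=\theta+\zeta+Q-p.$$
The type $\theta$ is known before purchase and the shock $\zeta$ is experienced afterward. They are independent of each other and across customers. A customer with belief $q$ buys if and only if $\theta+\mathbb E[\zeta]+q-p\ge0$.

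A rating system $\Omega$ consists of thresholds $\lambda_0<\lambda_1<\dots<\lambda_m=\infty$. A buyer leaves review $i\in\{1,\dots,m\}$ if $\lambda_{i-1}\le u<\lambda_i$.

- If $\lambda_0=-\infty$, the system *counts every buyer*. A *like/dislike* system is such a system with $m=2$.
- If $\lambda_0$ is finite, only reviews above this *floor* are reported, as in AMMO's Proposition 1.
- A *refinement* keeps $\lambda_0$ and adds thresholds above it.

We call a market *admissible* if it satisfies AMMO's Assumptions 1 and 2. That is, $\theta$ and $\zeta$ have continuous, strictly increasing distribution functions on supports $[\underline\theta,\bar\theta]$ and $[\underline\zeta,\bar\zeta]$; every finite threshold lies strictly between $\underline\zeta+\bar\theta-p+1$ and $\bar\zeta+\bar\theta-p$; and $\bar\theta+\mathbb E[\zeta]-p>0$.

Let $\pi_Q(q)=(\pi_Q(i,q))_{i=1}^m$ be the distribution of a reported review given quality $Q$ and belief $q$. We assume throughout that these probabilities are continuous in $q\in[0,1]$ and bounded below by some $\eta>0$. This holds in admissible markets and when $\theta$ and $\zeta$ are normal. Write
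$$\alpha=\pi_0(0),\qquad \beta=\pi_1(1),\qquad \bar\pi(q)=q\pi_1(q)+(1-q)\pi_0(q).$$
A higher belief brings in lower types. Hence, if every buyer is counted,
$$\pi_Q(q)\text{ is nonincreasing in }q\text{ in the sense of first-order stochastic dominance.}\tag{1}$$

### 2.2. *Beliefs and the Speed of Learning*

Time $t$ counts reported reviews. Customers see only the vector $N_t$ of review counts. For a count vector $k$, let $|k|=\sum_i k_i$ and $f_Q(k)=\mathbb P_Q[N_{|k|}=k]$. As in AMMO's Lemma A-1, the equilibrium is given by $f_Q(0)=1$ and
$$f_Q(k)=\sum_{i:k_i>0}f_Q(k-e_i)\,\pi_Q\big(i,q(k-e_i)\big),\qquad q(k)=\frac{f_1(k)}{f_0(k)+f_1(k)},\tag{2}$$
where $e_i$ is the $i$th unit vector. Put $q_t=q(N_t)$. Learning is *complete* if $q_t\to Q$ almost surely.

AMMO measure speed by the limit of $-t^{-1}\log|q_t-Q|$. We do not assume that this limit exists.

**DEFINITION 1 (Speed).** The *lower speed* $\underline s_Q$ and the *upper speed* $\overline s_Q$ are the best constants such that, almost surely in state $Q$,
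$$\underline s_Q\le\liminf_{t\to\infty}\frac{-\log|q_t-Q|}{t}\le\limsup_{t\to\infty}\frac{-\log|q_t-Q|}{t}\le\overline s_Q.$$
A system $\Omega'$ is *strictly slower* than $\Omega$ in state $Q$ if $\overline s_Q(\Omega')<\underline s_Q(\Omega)$.

**DEFINITION 2 (Separation).** A system is *strictly separated with gap* $g>0$ if, for some set $S$ of reviews,
$$\min_q\sum_{i\in S}\pi_1(i,q)-\max_q\sum_{i\in S}\pi_0(i,q)=g.$$

Refinements inherit strict separation with the same gap. For a like/dislike system, (1) gives $g=\beta_2-\alpha_2$.

The substitution $(Q,q,i)\mapsto(1-Q,1-q,m+1-i)$ preserves (1), (2), and separation, and exchanges $\alpha$ and $\beta$. Each lemma below therefore has a *mirror image* for the other state.

## 3. THE LIKELIHOOD OF MISLEADING RATINGS

### 3.1. *Beliefs Away From the Limit*

We start with a quantitative form of the first part of AMMO's Theorem 3.

**LEMMA 1.** *Under strict separation with gap $g$, we have $\underline s_Q\ge2g^2$ in both states. Moreover, $N_t/t$ converges almost surely to $\alpha$ if $Q=0$ and to $\beta$ if $Q=1$.*

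The speed in state 0 depends on how a good product could arrive at the frequencies $\alpha$. This requires knowing beliefs at frequencies that are typical of neither state.

Let $\Delta$ be the set of strictly positive probability vectors, and let $D$ denote Kullback–Leibler divergence. Write $k\to x$ when $|k|\to\infty$ and $k/|k|\to x$. Let $C_Q$ be the convex hull of $\{\pi_Q(q):q\in[0,1]\}$, and define
$$H_Q(x)=\min_{\mu\in C_Q}D(x\|\mu),\qquad J_Q(x)=\limsup_{k\to x}\frac{-\log f_Q(k)}{|k|},$$
$$V_1=\{x\in\Delta:D(x\|\beta)<H_0(x)\},\qquad V_0=\{x\in\Delta:D(x\|\alpha)<H_1(x)\}.$$

**LEMMA 2.** *Suppose strict separation holds and $x\in V_1$. Then $q(k)\to1$ as $k\to x$, and $J_1(x)\le D(x\|\beta)$.*

The sets $V_Q$ can be computed from the primitives. Lemma 2 thus determines limiting beliefs on these sets without solving (2).

### 3.2. *Bounds on the Speed*

Any route by which a good product can reach $\alpha$ gives an upper bound on the speed. We use two.

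**LEMMA 3.** *Suppose strict separation holds, $x\in V_1$, and $w\in(0,1)$.*

1. *If $\alpha=(1-w)x+we_1$, then $\overline s_0\le D(x\|\beta)-w\log\min_q\pi_1(1,q)$.*
2. *If $\alpha=(1-w)x+w\pi_1(0)$, then $\overline s_0\le\max_q\max\{D(x\|\bar\pi(q)),\,D(\alpha\|\bar\pi(q))\}$.*

On the first route, a well-regarded product receives a final run of worst reviews. On the second, it falls under suspicion, and the ordinary reviews of its remaining buyers carry it to $\alpha$.

For like/dislike systems we need a bound in the other direction.

**LEMMA 4.** *Consider a sequence of markets with strictly separated like/dislike systems, along which $\alpha_2\to1/2$, $g\to0$, and $\pi_1(2,0)\to c\in(1/2,1)$. Then*
$$\liminf\ \frac{\underline s_0}{g}\ \ge\ \log\frac{c}{1-c}.$$

**REMARK 1.** AMMO's Theorem 4 asserts that the speed in state 0 is $D(\alpha\|\beta)$. Along the sequence in Lemma 4, this is asymptotic to $2g^2$, whereas the speed is at least of order $g$. The error is in step (b) of their inequality (A-27). It evaluates the state-1 probability of every history leading to the observed counts at beliefs near 1. Almost sure convergence in state 1 does not justify this, because those histories have vanishing probability in that state. They end at beliefs near 0.

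## 4. REFINEMENT UNDER STRICT SEPARATION

### 4.1. *Normal Tastes*

Let $\theta\sim N(0,1)$ and $\zeta\sim N(0,\sigma^2)$. Fix $m\ge3$ and numbers $z_1<\dots<z_{m-1}$, one of which is zero, and put $z_0=-\infty$ and $z_m=\infty$. Let $\Omega$ be the like/dislike system with threshold 0, and let $\Omega'$ be its refinement with thresholds $\sigma z_j$.

For a standard normal variable $\xi$ with distribution function $\Phi$, define
$$\varphi_i=\Phi(z_i)-\Phi(z_{i-1}),\qquad \xi_i=\mathbb E[\xi\mid z_{i-1}\le\xi<z_i],\qquad I=\sum_i\varphi_i\xi_i^2,$$
$$R_0=\frac{|\xi_1|\,\mathbb E|\xi|}{I},\qquad R_1=\frac{\xi_m\,\mathbb E|\xi|}{I},\qquad L(\sigma)=\log\frac{\Phi(1/\sigma)}{\Phi(-1/\sigma)}.$$

**THEOREM 1.** *For every $\sigma>0$, both systems are strictly separated when $p$ is large, and*
$$\liminf_{p\to\infty}\frac{\underline s_0(\Omega)}{\overline s_0(\Omega')}\ge\frac{R_0\,L(\sigma)}{-\log\Phi(z_1-1/\sigma)},\qquad
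\liminf_{p\to\infty}\frac{\underline s_1(\Omega)}{\overline s_1(\Omega')}\ge\frac{R_1\,L(\sigma)}{-\log\Phi(-z_{m-1}-1/\sigma)}.\tag{3}$$
*Consequently, for all sufficiently small $\sigma$, and all $p$ sufficiently large given $\sigma$:*

1. *$\Omega'$ is strictly slower than $\Omega$ in at least one state.*
2. *If the thresholds are symmetric about zero, $\Omega'$ is strictly slower in both states.*
3. *If $m=4$ and $(z_1,z_2,z_3)=(-2M,0,2M)$, then $\underline s_Q(\Omega)>M\,\overline s_Q(\Omega')$ in both states.*

At a high price, most buyers are nearly indifferent, so $\alpha$ and $\beta$ are close. Near these frequencies, customers in effect compare a weighted average of the reviews with a cutoff, giving review $i$ the weight $\xi_i$. The length of the run of worst reviews that takes a good product from the cutoff to $\alpha$ is proportional to $I/|\xi_1|$. A symmetric refinement raises the information $I$, but it raises $|\xi_1|$ by a larger factor. The run becomes shorter, so bad luck becomes a more credible explanation of bad ratings.

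**EXAMPLE 1.** Let $\sigma=0.1$, and add the options "terrible" and "excellent" at utilities $-0.3$ and $0.3$. Then $R_0=R_1\approx4.01$, $L(\sigma)\approx53.2$, and the denominators on the right of (3) are about $88.0$. At sufficiently high prices, like/dislike is more than 2.4 times as fast as the four-point scale in both states.

**REMARK 2.** Unbounded supports play no role. For each $p$, truncate $\theta$, and then truncate $\zeta$ symmetrically, so far out that the market is admissible and all review probabilities change by $o(p^{-2})$. The proof of Theorem 1 applies unchanged.

### 4.2. *The Largest Possible Slowdown*

Theorem 1 rules out any guarantee that a refinement retains a fixed fraction of the speed. The correct guarantee is quadratic.

**THEOREM 2.**

1. *Let $\Omega$ be a strictly separated like/dislike system whose review probabilities are at least $\eta$. Every refinement $\Omega'$ satisfies*
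$$\underline s_Q(\Omega')\ \ge\ 2\left(\frac{\eta}{\log(1/\eta)}\right)^2\overline s_Q(\Omega)^2,\qquad Q=0,1.$$
2. *There is a sequence of admissible markets with strictly separated like/dislike systems $\Omega_n$ and four-point refinements $\Omega_n'$ with the following properties. All review probabilities are at least $1/10$. In both states, the lower and upper speeds of $\Omega_n$ are of order $1/n$, and those of $\Omega_n'$ are of order $1/n^2$.*

The construction uses the second route of Lemma 3. At moderate beliefs the two extreme reviews say almost nothing about quality, so customers compare mild likes with mild dislikes. At very low beliefs only enthusiasts buy, and high quality turns many of their mild likes into strong likes. This lowers the statistic on which customers rely, so a good product under suspicion drifts toward the ratings of a bad one. The like/dislike system merges the two kinds of like and closes this route.

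### 4.3. *The Probability of Error*

Let $\mathrm{err}_t=\mathbb E[\min\{q_t,1-q_t\}]$ be the probability that a customer's best guess about quality is wrong. For this measure, a version of AMMO's comparison holds.

**PROPOSITION 1.** *Suppose that every buyer is counted and that $\beta_i/\alpha_i$ is nondecreasing and nonconstant in $i$. Then*
$$\lim_{t\to\infty}\frac{-\log\mathrm{err}_t}{t}=-\log\min_{\ell\in[0,1]}\sum_i\alpha_i^{1-\ell}\beta_i^{\ell}.\tag{4}$$
*Every strict coarsening with at least two reviews has a weakly smaller error exponent. It has a strictly smaller one if $\beta_i/\alpha_i$ is strictly increasing, as it is in the normal markets of Section 4.1.*

In Example 1, therefore, the finer scale makes mistakes rarer in the long run, although typical customers become confident more slowly.

## 5. REFINEMENT WITHOUT SEPARATION

By Lemma 1, refining a strictly separated system preserves complete learning. One might hope that it is enough for the coarser system to learn exponentially fast. It is not.

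**THEOREM 3.** *Fix $n\ge2$, a set $\mathcal M\subseteq\{2,\dots,n\}$, and $\epsilon\in(0,1/2)$. There are an admissible market and systems $\Omega_2,\dots,\Omega_n$ with a common finite floor, where $\Omega_m$ has $m$ reviews and $\Omega_{m+1}$ refines $\Omega_m$, such that:*

1. *If $m\in\mathcal M$, learning under $\Omega_m$ is complete, with positive speed in both states.*
2. *If $m\notin\mathcal M$, then $q_t\ge1/2-\epsilon$ after every history, and $\mathbb E|q_t-1/2|\le2\epsilon$ for all $t$. In each state, $q_t$ almost surely fails to converge to $Q$.*
3. *For every $m$, learning would be complete if customers saw the reported reviews in order.*

In this market, selection exchanges the review distributions of the two states at a few particular beliefs. Under a successful system, those beliefs never arise. Under a failing system, each lowest review moves the market into or out of such a belief. Good and bad products then pass through the same two regimes in opposite order, and counts do not record order.

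The construction relies on exact equalities, and at the exceptional beliefs high quality produces worse reported reviews. We do not claim that this failure survives perturbations of the market.

## 6. CONCLUSION

When customers see review counts, a rating scale affects both what is recorded and who buys after unusual ratings. The second effect can dominate. Under strict separation it can reduce the speed of a like/dislike system to the order of its square, and with review probabilities bounded away from zero it can do no worse. Without separation, and with a reporting floor, it can prevent learning.

Two questions remain open. One is whether refinement can prevent learning on an open set of markets. The other is whether Proposition 1's ranking holds for all strictly separated systems that count every buyer, without the likelihood ratio condition.

## APPENDIX A

We use two standard facts. A martingale with bounded increments is $o(t)$ almost surely. If indicator variables have conditional means at least $b$, the sum of the first $t$ is at most $(b-r)t$ with probability at most $e^{-2r^2t}$ (the Azuma–Hoeffding inequality).

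### A.1. *Auxiliary Results*

**LEMMA A-1.** *Consider a chain $N_t$ that starts at $0$ and moves from $k$ to $k+e_i$ with probability $\rho_i(k)\ge\eta$. Let $f(k)=\mathbb P[N_{|k|}=k]$ and $J(x)=\limsup_{k\to x}-|k|^{-1}\log f(k)$ for $x\in\Delta$. Then:*

(a) *$J$ is continuous.*

(b) *$J(x)=0$ if $N_t/t\to x$ in probability.*

(c) *$J(x)\le\limsup_{k\to x}D(x\|\rho(k))$.*

PROOF: Fix $x$, let $c=\min_ix_i$, and take $\epsilon<c/2$. Let $B_\epsilon$ be the open sup-norm ball of radius $\epsilon$ about $x$ in the simplex, and put
$$A_\epsilon=\limsup_t\,-t^{-1}\log\mathbb P[N_t/t\in B_\epsilon].$$

Suppose $|k|=t$, $|k'|=t'=\lfloor(1-2\epsilon/c)t\rfloor$, and both vectors have frequencies in $B_\epsilon$. Then
$$k_i'\le(1-2\epsilon/c)(x_i+\epsilon)t\le(x_i-\epsilon)t\le k_i.$$
Thus $k$ can be reached from every such $k'$, and $f(k)\ge\eta^{t-t'}\,\mathbb P[N_{t'}/t'\in B_\epsilon]$. This gives the second inequality in
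$$A_\epsilon\le J(y)\le A_\epsilon+(2\epsilon/c)\log(1/\eta),\qquad y\in B_\epsilon,\tag{A-1}$$
and the first is immediate. Parts (a) and (b) follow.

For (c), choose $k^0$ with $|k^0|=t_0$ and frequencies in $B_{\epsilon/2}$. Let $\mathbb P^*$ be the law of the process that starts at $k^0$ and adds independent draws from $x$. If $t_0$ is large, its frequencies stay in $B_\epsilon$ forever with probability at least $3/4$, by the strong law.

Let $M$ be the supremum of $D(x\|\rho(k))$ over $|k|\ge t_0$ with $k/|k|\in B_\epsilon$. The log-likelihood ratio of $\mathbb P^*$ against the chain started at $k^0$ equals $\sum_{t_0\le s<t}D(x\|\rho(N_s))$ plus a $\mathbb P^*$-martingale with bounded increments. So, for large $t$, with $\mathbb P^*$-probability at least $1/2$ the frequencies stay in $B_\epsilon$ and this ratio is at most $(M+\epsilon)t$. Hence
$$\mathbb P[N_t/t\in B_\epsilon]\ge\tfrac12f(k^0)e^{-(M+\epsilon)t},$$
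and $A_\epsilon\le M+\epsilon$. Let $t_0\to\infty$, and then let $\epsilon\to0$ in (A-1). *Q.E.D.*

The next lemma uses the first-order condition for a reverse information projection, as in Csiszár and Tusnády (1984). Write $\langle y,y'\rangle_\alpha=\sum_iy_iy_i'/\alpha_i$.

**LEMMA A-2.** *For $k\ne0$, we have $f_Q(k)\le\exp(-|k|H_Q(k/|k|))$. Also, for $x,\mu\in\Delta$,*
$$D(x\|\alpha)-D(x\|\mu)\le\sum_i\frac{\mu_ix_i}{\alpha_i}-1=\langle\mu-\alpha,\,x-\alpha\rangle_\alpha.\tag{A-2}$$

PROOF: Let $x=k/|k|$, and let $\mu^*$ minimize $D(x\|\cdot)$ over $C_Q$. Differentiating toward any $\mu\in C_Q$ gives $\sum_i\mu_ix_i/\mu_i^*\le1$. The product of the factors $x_i/\mu_i^*$ over successive reviews is therefore a nonnegative $\mathbb P_Q$-supermartingale starting at 1. It equals $\exp(|k|H_Q(x))$ when the counts are $k$, which proves the first claim. For (A-2), apply $\log y\le y-1$ to $\sum_ix_i\log(\mu_i/\alpha_i)$. *Q.E.D.*

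**LEMMA A-3.** *Let $p=0$, and let $\theta$ have a positive density on $[\underline\theta,\bar\theta]$, where $\bar\theta>0$ and $\bar\theta-\underline\theta<2$. Let $G_j$ be finitely many continuous, strictly increasing functions from $Y=[\underline\theta,\bar\theta+1]$ to $(0,1)$ with $\max G_{j+1}<\min G_j$. There are a mean-zero shock $\zeta$ and increasing thresholds $\lambda_j$ such that the market is admissible and $\mathbb P[y+\zeta\ge\lambda_j]=G_j(y)$ on $Y$.*

PROOF: Put $\lambda_j=3j$ and prescribe $\mathbb P[\zeta\ge3j-y]=G_j(y)$ for $y\in Y$. The intervals $3j-Y$ are disjoint, and the prescribed function is strictly decreasing on their union. Extend it linearly between them, and linearly to the values 1 and 0 at the two ends. Finally, shift $\zeta$ and the thresholds by a common constant so that $\mathbb E[\zeta]=0$. Admissibility follows from $G_j(\bar\theta)>0$, $G_j(\bar\theta+1)<1$, and $\bar\theta>0$. *Q.E.D.*

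### A.2. *Proofs for Section 3*

PROOF OF LEMMA 1: Take $Q=0$. There are at most $(t+1)^m$ count vectors at date $t$, so
$$\mathbb P_0\big[f_0(N_t)<(t+1)^{-m-2}\big]\le(t+1)^{-2}.$$
By the Borel–Cantelli lemma and (2), almost surely
$$\log q_t=\log f_1(N_t)+O(\log t).\tag{A-3}$$

Let $a=\max_q\sum_{i\in S}\pi_0(i,q)$ and $0<\epsilon<g$. Almost surely, the share of reviews in $S$ is eventually at most $a+\epsilon$. Every count vector with this property has $f_1(k)\le e^{-2(g-\epsilon)^2|k|}$ by the Azuma–Hoeffding inequality. Thus $\underline s_0\ge2g^2$. In particular $q_t\to0$, so $\pi_0(q_t)\to\alpha$, and the martingale strong law gives $N_t/t\to\alpha$. State 1 is the mirror image. *Q.E.D.*

By (A-3) and Lemma 1, strict separation implies
$$\overline s_0\le J_1(\alpha).\tag{A-4}$$

PROOF OF LEMMA 2: The set $V_1$ is the intersection of $\Delta$ with the half-spaces $\{x:\sum_ix_i\log(\beta_i/\mu_i)>0\}$, $\mu\in C_0$. It is therefore connected. Let
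$$U=\{x\in V_1:J_1(x)<H_0(x)\}.$$
Both $J_1$ and $H_0$ are continuous, so $U$ is open in $V_1$. Separation gives $H_0(\beta)>0$, and Lemmas 1 and A-1(b) give $J_1(\beta)=0$. Thus $\beta\in U$.

If $x\in U$, Lemma A-2 gives $f_0(k)/f_1(k)\to0$ as $k\to x$. Hence $q(k)\to1$ and $\pi_1(q(k))\to\beta$. Lemma A-1(c) then yields $J_1(x)\le D(x\|\beta)$. Conversely, a point of $V_1$ satisfying this inequality belongs to $U$. Therefore
$$U=\{x\in V_1:J_1(x)\le D(x\|\beta)\},$$
which is closed in $V_1$. By connectedness, $U=V_1$. *Q.E.D.*

PROOF OF LEMMA 3: By (A-4), it suffices to bound $J_1(\alpha)$. Let $k\to\alpha$, and put $t=|k|$ and $T=\lfloor wt\rfloor$.

*Part 1.* We have $k-Te_1\to x$ and
$$f_1(k)\ge f_1(k-Te_1)\big(\min_q\pi_1(1,q)\big)^T.$$
The claim follows from Lemma 2.

*Part 2.* Let $B$ be the claimed bound and $\nu=\pi_1(0)$. By (2), $\bar f=(f_0+f_1)/2$ is the law of the chain with transitions $\bar\pi(q(k))$. By Lemma A-1(c) and the convexity of $D$, its function $J$ is at most $B$ on the segment $[x,\alpha]$.

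Fix $\epsilon>0$. By compactness, the segment has a neighborhood $O\subset\Delta$ such that
$$\bar f(k')\ge e^{-(B+\epsilon)|k'|}\quad\text{whenever $|k'|$ is large and }k'/|k'|\in O.$$
Choose $q^\circ\in(0,1)$ such that $\pi_1(i,q)\ge e^{-\epsilon}\nu_i$ for all $i$ and all $q\le q^\circ$.

We construct histories backward from $k$. For a string of reviews $(i_1,\dots,i_j)$ with $0\le j\le T$, put $k^l=k-e_{i_1}-\dots-e_{i_l}$. Call the string *good* if $k^0,\dots,k^j$ have frequencies in $O$ and $j$ is the first index with $q(k^j)>q^\circ$. No good string is a proper initial segment of another.

Draw $i_1,\dots,i_T$ independently from $\nu$. By the law of large numbers, with probability tending to one all the $k^l$ have frequencies in $O$. The frequencies of $k^T$ converge in probability to $x$, so $q(k^T)\to1$ in probability by Lemma 2. Hence, for large $t$, some initial segment is good with probability at least $1/2$:
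$$\sum_{\text{good strings}}\ \prod_l\nu_{i_l}\ge\tfrac12.$$

For each good string, consider the event that $N_{t-j}=k^j$ and the next reviews are $i_j,\dots,i_1$. These events are disjoint, and each implies $N_t=k$. We have $f_1(k^j)\ge2q^\circ\bar f(k^j)$, and $q(k^l)\le q^\circ$ for $l<j$. The state-1 probability of the event is therefore
$$f_1(k^j)\prod_{l=1}^j\pi_1\big(i_l,q(k^l)\big)\ \ge\ 2q^\circ e^{-(B+\epsilon)t}\,\eta\,e^{-\epsilon t}\prod_l\nu_{i_l}.$$
Summing gives $f_1(k)\ge q^\circ\eta\,e^{-(B+2\epsilon)t}$. Let $\epsilon\to0$. *Q.E.D.*

PROOF OF LEMMA 4: Identify a distribution with its probability of a like, and write $a=\alpha_2$ and $b=a+g$.

*Step 1: Beliefs.* By (1), $H_1(x)=D(x\|b)$ for $x\le b$. The difference $D(x\|b)-D(x\|a)$ is affine and decreasing in $x$, and vanishes at $a+d^*\in(a,b)$, where
$$d^*=\frac{D(a\|b)}{\log\frac{b(1-a)}{a(1-b)}}=\frac g2\,(1+o(1)).$$
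Thus $(0,a+d^*)\subseteq V_0$.

*Step 2: Constants.* Fix $0<\kappa<2\log(c/(1-c))$. Then $ce^{-\kappa/2}+(1-c)e^{\kappa/2}<1$. So there are $c'<c$ and $h>0$ such that, far enough along the sequence,
$$\rho e^{-\kappa(1-a)}+(1-\rho)e^{\kappa a}\le e^{-h}\quad\text{for all }\rho\in[c',1].\tag{A-5}$$
Let $r=\min\{1/4,h/(2\kappa)\}$. Fix a market so far along that, in addition, $a>r$, $\pi_1(2,0)>c'$, and $\kappa d^*\le\min\{h/4,r^2\}$. Take $0<d<d^*$ and $0<\epsilon<\min\{r,d\}$.

*Step 3: The last exit.* Let $X_s$ be the number of likes at date $s$ minus $as$. Call $s$ *inside* if $-rs\le X_s\le ds$. By the mirror image of Lemma 2 and compactness, the state-1 probability of a like is at least $c'$ at all sufficiently late inside dates. Iterating (A-5) and applying Markov's inequality gives, for large $t$ and $t/2\le s<t$,
$$\mathbb P_1\big[s+1,\dots,t\text{ inside},\ X_t\le\epsilon t\ \big|\ N_s\big]\le\exp\big(-\kappa X_s-h(t-s)+\kappa\epsilon t+O(1)\big).\tag{A-6}$$

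On the event $|X_t|\le\epsilon t$, date $t$ is inside. Let $s$ be the last date in $[t/2,t]$ that is not inside, or $s=\lceil t/2\rceil$ if there is none. For each value of $s$ there are three cases.

- If $X_s>ds$, then $\kappa X_s+h(t-s)\ge\kappa dt$, and we use (A-6).
- If $s$ is inside, then $s=\lceil t/2\rceil$ and $\kappa X_s+h(t-s)\ge ht/4-O(1)\ge\kappa dt-O(1)$. We again use (A-6).
- The event $X_s<-rs$ has state-1 probability at most $e^{-2r^2s}\le e^{-\kappa dt}$, because the probability of a like always exceeds $a$.

Summing over $s$ gives
$$\mathbb P_1[|X_t|\le\epsilon t]\le\exp\big(-\kappa(d-\epsilon)t+O(\log t)\big).$$
In state 0 we have $X_t/t\to0$, so (A-3) gives $\underline s_0\ge\kappa(d-\epsilon)$. Hence $\underline s_0\ge\kappa d^*$ and $\liminf\underline s_0/g\ge\kappa/2$. Let $\kappa$ increase to $2\log(c/(1-c))$. *Q.E.D.*

### A.3. *Proofs for Section 4*

PROOF OF THEOREM 1: Fix $\sigma$ and put $\delta_p=1/(\sigma p^2)$. Unless stated otherwise, review probabilities refer to $\Omega'$.

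*Step 1: Review probabilities.* Let $\gamma_i(y)=\mathbb P[\sigma z_{i-1}\le y+\zeta<\sigma z_i]$. Then $\gamma_i(0)=\varphi_i$, $\gamma_i'(0)=\varphi_i\xi_i/\sigma$, and $\gamma_i''$ is bounded. Let $W_r$ be distributed as $\theta-r$ given $\theta\ge r$. Its density is proportional to $e^{-rw-w^2/2}$ on $w\ge0$, and
$$\pi_Q(q)=\mathbb E\big[\gamma(Q-q+W_{p-q})\big].$$
As $r\to\infty$, the variable $rW_r$ converges to a unit exponential, together with all its moments. Hence
$$\frac{d}{dr}\mathbb E[\gamma_i(W_r)]=-\operatorname{Cov}\big(\gamma_i(W_r),W_r\big)=-\frac{\gamma_i'(0)+o(1)}{r^2}.$$
Integrating over $[p-1,p]$, we obtain, as $p\to\infty$,
$$\alpha\to\varphi,\qquad \beta_i-\alpha_i=\delta_p\big(\varphi_i\xi_i+o(1)\big),\qquad \pi_1(0)\to\gamma(1),\qquad\pi_0(1)\to\gamma(-1).\tag{A-7}$$
The remaining steps use only (1) and (A-7), which justifies Remark 2.

*Step 2: The coarse system.* Summing (A-7) over positive reviews shows that the gap of $\Omega$ is $g=\delta_p(\mathbb E|\xi|/2+o(1))$. Both systems are therefore strictly separated for large $p$. Lemma 4 and its mirror image, with $c=\Phi(1/\sigma)$, give
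$$\liminf_{p\to\infty}\ \underline s_Q(\Omega)/\delta_p\ \ge\ \tfrac12\,\mathbb E|\xi|\,L(\sigma).\tag{A-8}$$

*Step 3: The fine system.* By (A-7), $D(\alpha\|\beta)\sim\delta_p^2I/2$ and $\log(\alpha_1/\beta_1)\sim\delta_p|\xi_1|$. Fix $\epsilon>0$ and set
$$w=(1+\epsilon)\frac{D(\alpha\|\beta)}{\log(\alpha_1/\beta_1)}\sim(1+\epsilon)\frac{\delta_pI}{2|\xi_1|},\qquad x=\frac{\alpha-we_1}{1-w}.$$
For large $p$, we have $x\in\Delta$. Every $\mu\in C_0$ has $\mu_1\ge\alpha_1$ by (1), so
$$\langle\mu-\alpha,\,x-\alpha\rangle_\alpha=-\frac{w}{1-w}\cdot\frac{\mu_1-\alpha_1}{\alpha_1}\le0.$$
By (A-2), $H_0(x)=D(x\|\alpha)$. Moreover,
$$D(x\|\alpha)-D(x\|\beta)=\frac{w\log(\alpha_1/\beta_1)-D(\alpha\|\beta)}{1-w}>0.$$
Thus $x\in V_1$.

We have $D(x\|\beta)=O(\delta_p^2)$ and $\min_q\pi_1(1,q)=\pi_1(1,0)\to\Phi(z_1-1/\sigma)$. Part 1 of Lemma 3, followed by $\epsilon\to0$, gives
$$\limsup_{p\to\infty}\ \overline s_0(\Omega')/\delta_p\ \le\ -\frac{I}{2|\xi_1|}\log\Phi(z_1-1/\sigma).$$
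Together with (A-8), this is the first inequality in (3). The second is its mirror image.

*Step 4: Consequences.* As $\sigma\to0$, $L(\sigma)$ and both denominators on the right of (3) are asymptotic to $1/(2\sigma^2)$. The two bounds therefore tend to $R_0$ and $R_1$.

Since zero is a threshold, $\mathbb E|\xi|=\sum_i\varphi_i|\xi_i|$ and no $\xi_i$ is zero. Since $m\ge3$, the $|\xi_i|$ are not all equal. Therefore $I<\max\{|\xi_1|,\xi_m\}\,\mathbb E|\xi|$, that is, $\max\{R_0,R_1\}>1$. This proves part 1. Symmetry gives $R_0=R_1$ and part 2. In part 3, $I\le1$ and $|\xi_1|=\xi_4>2M$, so $R_Q>2M\,\mathbb E|\xi|>M$. *Q.E.D.*

PROOF OF THEOREM 2: *Part 1.* For $\Omega$, we have $\alpha=(1-w)\beta+we_1$ with $w=g/\beta_2\le g/\eta$. Part 1 of Lemma 3 with $x=\beta$, and its mirror image, give
$$\overline s_Q(\Omega)\le(g/\eta)\log(1/\eta).\tag{A-9}$$
Lemma 1 gives $\underline s_Q(\Omega')\ge2g^2$. Combining the two proves the claim.

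*Part 2, Step 1: The market.* Let $n\ge3$, $c=1/10$, $\delta=1/100$, and $p=0$. Give $\theta$ a density proportional to $e^{-n\theta}$ on $[-1,n^{-2}]$. Apply Lemma A-3 to
$$G_1(y)=\tfrac34-ce^{-n(y+1)},\qquad G_2(y)=\tfrac12+\delta y,\qquad G_3(y)=\tfrac14+ce^{n(y-1)}.$$
Their ranges lie in $[0.65,0.75]$, $[0.49,0.52]$, and $[0.25,0.39]$. Let $\Omega_n'$ use all three thresholds and $\Omega_n$ only the middle one, with every buyer counted. All review probabilities are at least $1/10$.

Let $\iota=(\frac14,\frac14,\frac14,\frac14)$ and $r_j=e_{j+1}-e_j$, so that
$$r_j\cdot r_j=2,\qquad r_j\cdot r_{j+1}=-1,\qquad r_1\cdot r_3=0.$$
Write $\mathbb E_q$ for expectation given $\theta\ge-q$. Under $\Omega_n'$,
$$\pi_Q(q)=\iota-c\,\mathbb E_q[e^{-n(\theta+Q+1)}]\,r_1+\delta\,\mathbb E_q[\theta+Q]\,r_2+c\,\mathbb E_q[e^{n(\theta+Q-1)}]\,r_3.$$

*Step 2: Estimates.* Uniformly in $q$, the coefficient of $r_1$ is $O(e^{-n})$ when $Q=1$, and that of $r_3$ is $O(e^{-n})$ when $Q=0$. With $v=nq+1/n$,
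$$0\le\mathbb E_q[\theta+q]\le\frac1n,\qquad \mathbb E_q[e^{-n(\theta+1)}]\le e^{-n(1-q)},\qquad \mathbb E_q[e^{n\theta}]=\frac{e^{1/n}v}{e^v-1}.$$
Both $(1-q)e^{-n(1-q)}$ and $qv/(e^v-1)$ are $O(1/n)$ uniformly in $q$. Hence
$$\bar\pi(q)=\iota+O(1/n)\quad\text{uniformly in }q.\tag{A-10}$$
This applies in particular to $\alpha=\bar\pi(0)$ and $\beta=\bar\pi(1)$.

At $q=0$, buyers have $\theta\in[0,n^{-2}]$. At $q=1$, the variable $n(\theta+1)$ is a unit exponential truncated at $n+1/n$. Therefore
$$n(\beta-\alpha)\to\delta r_2,\qquad \pi_1(0)-\alpha\to\delta r_2+cr_3,\qquad \pi_0(1)-\beta\to-\delta r_2-\tfrac c2r_1.\tag{A-11}$$

The gap of $\Omega_n$ is thus $g\sim\delta/n$, and we discard the finitely many $n$ for which it is not positive. The probability of a like tends to $\frac12+\delta$ under $\pi_1(0)$ and to $\frac12-\delta$ under $\pi_0(1)$. By Lemma 4, its mirror image, and (A-9), the speeds of $\Omega_n$ are of order $1/n$. By Lemma 1, those of $\Omega_n'$ are at least of order $1/n^2$.

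*Step 3: The upper bound.* Put $\nu=\pi_1(0)$, $w=1/n$, and
$$x=\alpha-\frac{w}{1-w}(\nu-\alpha),$$
so that $\alpha=(1-w)x+w\nu$. We show that $x\in V_1$ for large $n$.

By (1) and Step 2, each $\mu\in C_0$ has the form $\alpha-\sum_jb_jr_j$, with $b_j\ge0$ and $b_3=O(e^{-n})$. By (A-11),
$$\langle-r_1,\nu-\alpha\rangle_\alpha\to4\delta>0,\qquad \langle-r_2,\nu-\alpha\rangle_\alpha\to4(c-2\delta)>0.$$
So $\langle\mu-\alpha,x-\alpha\rangle_\alpha\le O(e^{-n})$ uniformly on $C_0$. By (A-2), $H_0(x)\ge D(x\|\alpha)-O(e^{-n})$.

For $y,y'$ within $O(1/n)$ of $\iota$, we have $D(y\|y')=2\|y-y'\|_2^2+O(n^{-3})$. Thus
$$D(x\|\alpha)-D(x\|\beta)=4(x-\alpha)\cdot(\beta-\alpha)-2\|\beta-\alpha\|_2^2+O(n^{-3})=\frac{4\delta(c-3\delta)+o(1)}{n^2}.$$
Since $c>3\delta$, it follows that $x\in V_1$ for large $n$. Part 2 of Lemma 3 and (A-10) now give $\overline s_0(\Omega_n')=O(n^{-2})$.

By (A-11), the mirror image of this argument has $c/2$ in place of $c$. Since $c/2>3\delta$, it gives $\overline s_1(\Omega_n')=O(n^{-2})$. *Q.E.D.*

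PROOF OF PROPOSITION 1: Put $v_i=\log(\beta_i/\alpha_i)$. The hypothesis implies that $\beta$ gives strictly more probability than $\alpha$ to $\{j,\dots,m\}$ for every $j\ge2$. With (1), this gives strict separation.

Let $\mathcal E$ be the right side of (4). Its minimizer $\ell^*$ lies in $(0,1)$ by strict convexity. Let $x^\ell\in\Delta$ be proportional to $(\alpha_ie^{\ell v_i})_i$. Then $x^\ell\cdot v$ is strictly increasing in $\ell$ and vanishes at $\ell^*$. Consequently $D(x^{\ell^*}\|\alpha)=D(x^{\ell^*}\|\beta)=\mathcal E$.

Since $v$ is nondecreasing, (1) implies, for every $q$,
$$\sum_i\pi_0(i,q)e^{\ell^*v_i}\le e^{-\mathcal E},\qquad\sum_i\pi_1(i,q)e^{-(1-\ell^*)v_i}\le e^{-\mathcal E}.$$
By Markov's inequality, guessing $Q=1$ exactly when $N_t\cdot v\ge0$ errs with probability at most $e^{-\mathcal Et}$ in each state. Thus $\mathrm{err}_t\le e^{-\mathcal Et}$.

For $\ell\in(\ell^*,1)$, the ratio $x_i^\ell/\alpha_i$ is nondecreasing in $i$. So (1) and (A-2) give $H_0(x^\ell)=D(x^\ell\|\alpha)$, and $x^\ell\cdot v>0$ places $x^\ell$ in $V_1$. Lemma 2 and continuity yield $J_1(x^{\ell^*})\le\mathcal E$. The mirror image yields $J_0(x^{\ell^*})\le\mathcal E$. Since $\mathrm{err}_t\ge\frac12\min\{f_0(k),f_1(k)\}$ whenever $|k|=t$, (4) follows.

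Merging adjacent reviews preserves the hypothesis as long as two reviews remain. By Hölder's inequality, it weakly raises $\sum_i\alpha_i^{1-\ell}\beta_i^\ell$ for each $\ell\in(0,1)$, and does so strictly if the merged reviews have different ratios. This proves the comparison.

Finally, consider a normal market. Utility is $W+\zeta$, where $W=W_p$ under $\alpha$ and $W=W_{p-1}$ under $\beta$. The ratio of the two utility densities at $u$ is proportional to $\mathbb E[e^{W_p}\mid W_p+\zeta=u]$. Its derivative in $u$ is a positive multiple of the conditional covariance of $e^{W_p}$ and $W_p$, which is positive. Hence $\beta_i/\alpha_i$ is strictly increasing. *Q.E.D.*

### A.4. *Proof of Theorem 3*

*Step 1: Review probabilities.* Put $\kappa_m=m$ for $m\in\mathcal M$ and $\kappa_m=m+\frac12$ otherwise. For small $h>0$, let
$$T_m=\frac{1-e^{-\kappa_mh}}{e^h-e^{-\kappa_mh}}=\frac{\kappa_m}{1+\kappa_m}+O(h),\qquad m=2,\dots,n.$$
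These numbers increase strictly with $m$. Let $A$ be the distribution on $\{1,\dots,n\}$ that gives the top $m-1$ reviews total probability $T_m$ for each $m$. Define $B$ by $B_i=e^hA_i$ for $i\ge2$ and $B_1=1-e^hT_n$. Both distributions are within $O(h)$ of a fixed, strictly positive distribution.

The system $\Omega_m$ will merge the lowest $n-m+1$ reviews. Write $A^m$ and $B^m$ for the merged distributions. By the choice of $T_m$,
$$B_1^m/A_1^m=e^{-\kappa_mh},\qquad B_i^m/A_i^m=e^h\quad(i\ge2).\tag{A-12}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$, independent of $h$. Let it vanish at the integers and outside $[-n-1,-2]$, and equal 1 at $-m-\frac12$ for $m=2,\dots,n$. Put $\chi_q=\chi\big(h^{-1}\log\frac{q}{1-q}\big)$ for $q\in(0,1)$, and $\chi_q=0$ for all other real $q$. We will realize, for $\Omega_n$,
$$\pi_0(q)=(1-\chi_q)A+\chi_qB,\qquad \pi_1(q)=(1-\chi_q)B+\chi_qA.\tag{A-13}$$

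*Step 2: The market.* Let $p=0$, and give $\theta$ a density proportional to $e^{-K\theta}$ on $[-\frac12,\frac14]$, with $K$ chosen below. In state $Q$, the variable $y=\theta+Q$ ranges over $Y_Q=[Q-\frac12,Q+\frac14]$. These two intervals are disjoint. For $j=0,\dots,n-1$, define
$$\tau_j(y)=\sum_{i>j}\pi_Q(i,Q-y),\qquad y\in Y_Q,$$
using (A-13). This function is constant near the endpoints of each $Y_Q$. Extend it smoothly and monotonically across the interval between them. Then $\tau_0=1$. Each $\tau_j$ has total variation $O(h)$ and is within $O(h)$ of a constant $\tau_j^*$, where $1=\tau_0^*>\dots>\tau_{n-1}^*>0$.

Set
$$G_0(y)=\frac12\exp\int_{-1/2}^y\Big(h^2+\sum_j\big(\tau_j'(z)/\tau_j(z)\big)^2\Big)^{1/2}dz.$$
Each product $G_0\tau_j$ has a strictly positive derivative and equals $\tau_j^*/2+O(h)$. Fix $h$ so small that these products have disjoint ranges in $(0,1)$ and $1/(1+e^{\kappa_nh})\ge\frac12-\epsilon$.

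On $Y_Q$, define
$$\omega(y)=\int_y^{Q+1/4}G_0(z)e^{-K(z-y)}dz,\qquad G_j=G_0\tau_j-\omega\tau_j'.$$
Between $Y_0$ and $Y_1$, put $G_j=G_0\tau_j$. As $K\to\infty$, we have $\omega\to0$ uniformly. Integration by parts gives
$$\omega'(y)=\int_y^{Q+1/4}G_0'(z)e^{-K(z-y)}dz-G_0(Q+\tfrac14)\,e^{-K(Q+1/4-y)},$$
which tends to zero uniformly on $[Q-\frac12,Q]$. On the rest of $Y_Q$, $\tau_j'=0$. Hence $G_j\to G_0\tau_j$ in $C^1$. For large $K$, Lemma A-3 therefore supplies an admissible market with thresholds $\lambda_0<\dots<\lambda_{n-1}$ that realize the $G_j$.

For $y\in Y_Q$,
$$\int_y^{Q+1/4}G_j(z)e^{-Kz}dz=\tau_j(y)\int_y^{Q+1/4}G_0(z)e^{-Kz}dz,$$
because the two sides have the same derivative and vanish at $Q+\frac14$. Take $y=Q-q$ with $0\le q\le\frac12$. The identity says that a reported review exceeds $j$ with probability $\tau_j(Q-q)$, which is (A-13). For $q\ge\frac12$ everyone buys and $\chi_q=0$, so (A-13) holds there too. Let $\Omega_m$ have floor $\lambda_0$ and thresholds $\lambda_{n-m+1},\dots,\lambda_{n-1}$.

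*Step 3: The case $m\in\mathcal M$.* We claim that the log-odds at every count vector belong to $h\mathbb Z$. If this holds before date $t$, then $\chi_q=0$ at all earlier beliefs. The first $t$ reviews are then independent draws from $A^m$ in state 0 and from $B^m$ in state 1. By (A-12), the log-odds at $k$ are $h(t-k_1-\kappa_mk_1)\in h\mathbb Z$, which completes the induction. By the strong law, the speeds are $D(A^m\|B^m)>0$ and $D(B^m\|A^m)>0$. This proves part 1.

*Step 4: The case $m\notin\mathcal M$.* We claim that
$$\frac{f_1(k)}{f_0(k)}\ge1\ \text{ if $k_1$ is even},\qquad \frac{f_1(k)}{f_0(k)}=e^{-\kappa_mh}\ \text{ if $k_1$ is odd}.\tag{A-14}$$
This holds at $k=0$. Suppose it holds before date $t$. At those dates, $\chi_q=0$ when the number of 1's is even, and $\chi_q=1$ when it is odd. In state 1, the next review is therefore drawn from $B^m$ in the even case and from $A^m$ in the odd case. In state 0 the roles are reversed.

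Write a sequence of $t$ reviews with counts $k$ as
$$b=b_0\,1\,b_1\,1\cdots1\,b_{k_1},$$
where the blocks $b_j$, possibly empty, contain no 1's. Let $A^m(b_j)$ and $B^m(b_j)$ denote products of probabilities over a block. Then
$$\mathbb P_1[b]=(B_1^m)^{\lceil k_1/2\rceil}(A_1^m)^{\lfloor k_1/2\rfloor}\prod_{j\text{ even}}B^m(b_j)\prod_{j\text{ odd}}A^m(b_j),$$
and $\mathbb P_0[b]$ is the same expression with $A^m$ and $B^m$ exchanged.

Form $b'$ by exchanging $b_0$ with $b_1$, $b_2$ with $b_3$, and so on, leaving the last block in place if $k_1$ is even. This is a bijection of the sequences with counts $k$. By (A-12),
$$\frac{\mathbb P_1[b]}{\mathbb P_0[b']}=\begin{cases}B^m(b_{k_1})/A^m(b_{k_1})\ge1,&k_1\text{ even},\\[2pt] B_1^m/A_1^m=e^{-\kappa_mh},&k_1\text{ odd}.\end{cases}$$
Summing over $b$ proves (A-14) at date $t$.

It follows that $q_t\ge\frac12-\epsilon$ always. Since $\mathbb E[q_t]=\frac12$,
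$$\mathbb E|q_t-\tfrac12|=2\,\mathbb E\big[(\tfrac12-q_t)^+\big]\le2\epsilon.$$
Review 1 occurs infinitely often almost surely, so $q_t=1/(1+e^{\kappa_mh})$ infinitely often in either state. This proves part 2.

*Step 5: Ordered histories.* If customers see the reported reviews in order, review $i$ adds $\log(\pi_1(i,q)/\pi_0(i,q))$ to the log-odds. On $\frac12\mathbb Z$, the function $\chi$ takes only the values 0 and 1. By (A-12) and induction, the log-odds therefore remain in $\frac h2\mathbb Z$, and the two review distributions are always $A^m$ and $B^m$ in some order. The increments are bounded, and their conditional mean toward the truth is at least $\min\{D(A^m\|B^m),D(B^m\|A^m)\}>0$. The martingale strong law gives complete learning, which proves part 3. *Q.E.D.*
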